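# The Limits of Two-Sided Regularity in Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the regularizing effect of adversarial training in non-parametric binary classification extends beyond the Euclidean distance. An optimal robust classifier can be chosen so that balls of the attack norm touch its boundary everywhere from the inside, or everywhere from the outside. We show that in dimension $d\ge3$, asking for both can have the largest possible cost, however small the balls are. There is a distribution with optimal adversarial risk $0$ on which every such classifier has adversarial risk at least $1/2$. This happens for a generic norm, and also for a $C^\infty$ norm whose unit sphere has positive curvature at all but two points. It cannot happen for compactly supported data if the curvature is positive everywhere. The same mechanism yields a rigidity theorem: for a generic norm, every compact connected hypersurface with a uniform two-sided ball condition is convex.

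## 1. Introduction

This paper concerns the decision boundaries produced by the adversarial training problem

$$\inf_{A}\ \mathcal R_\varepsilon(A),\qquad \mathcal R_\varepsilon(A):=\mathbb E_{(x,\ell)\sim\mu}\Big[\sup_{\tilde x\in B_\varepsilon(x)}|1_A(\tilde x)-\ell|\Big].\tag{1.1}$$

Here $\mu$ is the distribution of features $x$ and labels $\ell\in\{0,1\}$, the Borel set $A$ is a classifier, and an adversary may move each point within an open ball of radius $\varepsilon$.

Bungert, García Trillos and Murray [3] rewrote (1.1) as a perimeter-regularized problem and began its regularity theory. In a large class of metric spaces they found a minimizer that is *inner regular*, meaning that an $\varepsilon$-ball inside $A$ touches each boundary point. They also found a minimizer that is *outer regular*. For the Euclidean distance they interpolated between inner and outer regular sets to obtain a minimizer with $C^{1,1/3}$ boundary. They suggested that such results extend to other distances if regularity is interpreted relative to the metric. Subsequent work has described minimizers in the limit $\varepsilon\to0$, see [4, 16].

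Some reinterpretation is certainly needed. If one class sits at the origin and the other fills the sphere of radius $2\varepsilon$, then every optimal boundary contains the sphere of radius $\varepsilon$ and is no smoother than the norm. The natural goal is therefore a minimizer that is both inner and outer regular, for some radius $r>0$. In the Euclidean case this is uniform $C^{1,1}$ regularity [13]. For general norms it is the interior and exterior Wulff shape condition from the theory of anisotropic curvature flows [2, 6].

A four-point example in [3] shows that the radius may have to drop from $\varepsilon$ to $(\sqrt2-1)\varepsilon$. We show that, from dimension three on, there may be no radius at which a regular classifier does better than a constant one.

### 1.1. Setup

Let $d\ge3$ and $n:=d-1$. The adversary uses a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $K$ and open balls $B_r(x)$. We write $|\cdot|$ for the Euclidean norm, the associated operator norm, and Lebesgue measure. The open Euclidean ball of radius $R$ about $0\in\mathbb R^n$ is $\mathbb D_R$. In terms of the class probabilities $w_i$ and conditional distributions $\rho_i$,

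$$\mathcal R_\varepsilon(A)=w_0\,\rho_0\{x:B_\varepsilon(x)\not\subseteq A^c\}+w_1\,\rho_1\{x:B_\varepsilon(x)\not\subseteq A\}.$$

**Definition 1.1** (cf. [3, Section 3.6]). A set $A$ is *$r$-regular* if for each $x\in\partial A$ there are points $x^\pm$ with $\|x^\pm-x\|=r$, $B_r(x^-)\subseteq A$ and $B_r(x^+)\subseteq A^c$. It is *regular* if it is $r$-regular for some $r>0$.

We call a norm *round* if $K$ is strictly convex with $C^1$ boundary, and *elliptic* if $\partial K$ is $C^\infty$ with positive Gauss curvature. Under locally uniform convergence the norms form a Baire space. A property holds for a *generic* norm if it holds on a residual set. Elliptic norms are dense, and a generic norm is round [11, 19].

### 1.2. Informal Main Results and Discussion

Our first result is a lower bound on the risk of regular classifiers (Proposition 4.5 and Theorem 4.6).

**Theorem.** *For a generic norm on $\mathbb R^d$, $d\ge3$, and every $\varepsilon>0$, there is a compactly supported distribution with balanced classes such that*

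$$\min_A\mathcal R_\varepsilon(A)=0\qquad\text{and}\qquad\min_{A\ \mathrm{regular}}\mathcal R_\varepsilon(A)=\frac12 .$$

*The same holds for a norm whose unit sphere is $C^\infty$ and has positive Gauss curvature except at two points.*

The gap cannot be larger, because the empty set is regular and has risk $1/2$. The two exceptional points cannot be removed either. If the curvature is positive everywhere, Ilmanen's lemma [8, 10] produces a regular minimizer (Remark 4.7).

For a generic norm, regular sets are in fact very scarce (Theorem 4.1).

**Theorem.** *For a generic norm on $\mathbb R^d$, $d\ge3$, every compact component of the boundary of a regular set is the boundary of a convex body.*

Thus no torus and no dumbbell is regular, at any radius. It follows that regular minimizers fail to exist even for some finite training sets, and for some smooth densities separated by an arbitrarily large margin (Corollary 4.3).

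Both results come from one mechanism. Regularity bounds the principal curvatures of $\partial A$, measured relative to $\partial K$. Suppose we add fine wrinkles to $\partial K$. A convex piece of $\partial A$ can follow them by being a scaled copy of $\partial K$. A saddle cannot follow them unless its relative curvatures oscillate. Each generation of wrinkles therefore raises a bounded curvature energy by a fixed amount, and after finitely many generations no admissible saddle is left.

**Remark 1.2** (Relation to previous results). Our results contradict no theorem of [3]. They show that its two one-sided regularity statements cannot be combined for general norms. The only earlier obstruction we know for (1.1) is the four-point example, which loses a constant factor in the radius. Pseudo-certifiable robustness [1] of a set and its complement implies regularity, so our lower bound covers that notion at every radius.

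In the plane, Chambolle and Novaga [6, Lemma 1] proved that the two-sided condition survives approximation of the norm by elliptic ones. Theorem 3.1 shows that saddles in higher dimensions lack this stability. Giga and Požár [9] approximate sets, for arbitrary anisotropies, by sets carrying a Cahn–Hoffman field with square-integrable divergence. Theorem 4.1 rules out approximation with a two-sided ball condition. Rigidity results of a similar flavor include the indecomposability of generic convex bodies for $d\ge3$ [19] and the restrictions on convex sets in generic Riemannian manifolds [14].

The strategy of forcing a fixed gain at each scale goes back to Burago and Kleiner [5] and McMullen [15]. We obtain the gain from the weak continuity of minors [17]. The topological arguments are in the spirit of Kuiper's work on tight immersions [12] and of the mountain pass theorem [18].

### 1.3. Outline

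Section 2 translates regularity into a condition on graphs. Section 3 proves that a small change of the norm eliminates regular saddles. Section 4 derives the two main results, and Section 5 lists open questions. The appendix states the standard facts we use and proves a min-max lemma.

## 2. Reformulation of Inner and Outer Regularity

### 2.1. Regular Graphs

For each Euclidean unit vector $e$ we fix orthonormal coordinates $x=(y,z)\in\mathbb R^n\times\mathbb R$ with $z=e\cdot x$, and call $e$ vertical.

**Definition 2.1.** A *profile* is a convex function $\phi$ on a nonempty open convex set $V\subseteq\mathbb R^n$, extended by $+\infty$. It is *elliptic* if it is smooth on $V$, $D^2\phi>0$, and $\nabla\phi:V\to\mathbb R^n$ is a diffeomorphism.

Let $\Omega\subseteq\mathbb R^n$ be open. A function $u\in C^1(\Omega)$ is *$(\phi,r)$-regular* if for each $y\in\Omega$ there is $a\in V$ such that

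$$-r\big[\phi(a-h/r)-\phi(a)\big]\le u(y+h)-u(y)\le r\big[\phi(a+h/r)-\phi(a)\big]\tag{2.1}$$

whenever the segment $[y,y+h]$ lies in $\Omega$.

The profile of a norm in direction $e$ is $\phi_{K,e}(a):=\inf\{z:(a,z)\in\operatorname{int}K\}$. By symmetry,

$$\operatorname{int}K=\{(y,z):\phi_{K,e}(y)<z<-\phi_{K,e}(-y)\}.\tag{2.2}$$

Elliptic norms have elliptic profiles. The profile depends continuously on the norm, uniformly on compact subsets of its domain.

**Remark 2.2** (Elementary properties).

1. The point $a$ in (2.1) minimizes $b\mapsto\phi(b)-\nabla u(y)\cdot b$.
2. By convexity, $(\phi,r)$-regularity implies $(\phi,r')$-regularity for $r'<r$.
3. Regularity is unaffected by translating the graph of $u$ or of $\phi$. If $u$ is $(\phi,r)$-regular, $T$ is an invertible matrix and $c>0$, then $c^{-1}u\circ T$ is $(c^{-1}\phi\circ T,r)$-regular.
4. If $\phi$ is elliptic, $\psi\in C_c^\infty(V)$ and $D^2(\phi+\psi)>0$, then $\phi+\psi$ is elliptic. Indeed, its gradient is an injective, proper local diffeomorphism.

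**Lemma 2.3.** *Let the norm be round and let $A$ be $r$-regular. Then $\partial A$ is a $C^1$ hypersurface, which locally has $A$ on one side and $A^c$ on the other. Any $u\in C^1(\Omega)$ whose graph lies in $\partial A$ is $(\phi_{K,e},r)$-regular.*

*Proof.* The two balls at $x\in\partial A$ are disjoint, so $\|x^+-x^-\|\ge2r$. Strict convexity gives $x^\pm=x\pm r\xi(x)$ with $\xi(x)\in\partial K$. Each center determines the other, so $\xi(x)$ is unique. Limits of admissible centers are admissible, so $\xi$ is continuous.

Fix $x_0\in\partial A$ and take the outer normal of $K$ at $\xi(x_0)$ as vertical. For $x\in\partial A$ near $x_0$, open vertical segments of a fixed length below and above $x$ lie in the inner and outer ball, respectively. Hence each nearby vertical line meets $\partial A$ at most once near $x_0$. It does meet $\partial A$ between the two balls at $x_0$, so $\partial A$ is locally a graph. At each of its points this graph is squeezed between two tangent $C^1$ graphs, whose common slope varies continuously with $\xi$. This proves the first claim.

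For the second claim let $x=(y,u(y))$. Both balls at $x$ miss $\partial A$, so they are tangent to the graph. Its tangent plane is not vertical, so their centers are $x\mp r(a,\phi(a))$ for some $a\in V$, where $\phi=\phi_{K,e}$.

If $a+h/r\in V$, the upper ball has a nonempty vertical section over each point of $[y,y+h]$. The graph starts at the bottom of this section and never enters it, so it stays below. This is the upper bound in (2.1). The lower bound is symmetric. ∎

**Lemma 2.4** (Compactness). *Let $\phi$ be elliptic with domain $V$, and let profiles $\phi_j$ converge to $\phi$ locally uniformly on $V$. Suppose $u_j$ is $(\phi_j,r)$-regular and $(u_j)$ is bounded in $C^1(\Omega)$. Then a subsequence converges in $C^1_{\rm loc}(\Omega)$ to a $(\phi,r)$-regular function.*

*Proof.* Pass to a subsequence with $u_j\to u$ locally uniformly. Let $y_j\to y\in\Omega$, and consider any subsequence along which $\nabla u_j(y_j)$ has a limit $p$. By Remark 2.2(1) and convexity, the associated points $a_j$ converge to $a=(\nabla\phi)^{-1}(p)$. Hence (2.1) passes to the limit, and it shows that $u$ is differentiable at $y$ with gradient $p$.

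Thus $\nabla u_j(y_j)\to\nabla u(y)$ whenever $y_j\to y$. This implies locally uniform convergence of the gradients. ∎

**Lemma 2.5** (Relative curvatures). *Let $\phi$ be elliptic and let $u$ be $(\phi,1)$-regular. Then $\nabla u$ and $a:=(\nabla\phi)^{-1}\circ\nabla u$ are locally Lipschitz, and almost everywhere*

$$-D^2\phi(a)\le D^2u\le D^2\phi(a),\qquad Da=D^2\phi(a)^{-1}D^2u .$$

*In particular, the eigenvalues of $Da$ are real and lie in $[-1,1]$.*

*Proof.* Expanding (2.1) gives, locally uniformly in $y$,

$$|u(y+h)-u(y)-\nabla u(y)\cdot h|\le\tfrac12D^2\phi(a(y))h\cdot h+O(|h|^3).$$

Thus $u$ is locally semiconvex and semiconcave, hence locally $C^{1,1}$. The same inequality bounds $D^2u$. The formula for $Da$ is the chain rule. ∎

### 2.2. Saddle Traps

A *saddle* of a $C^1$ function will mean a critical point that is neither a strict local maximum nor a strict local minimum.

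**Definition 2.6.** Let $\Omega$ be bounded and open. A *saddle trap with aperture $\delta>0$* is a bounded set $\mathcal U\subseteq C^1(\Omega)$, closed under $C^1_{\rm loc}$ convergence, such that $y\mapsto u(y)-p\cdot y$ has a saddle in $\Omega$ for all $u\in\mathcal U$ and $|p|<\delta$.

Our traps come from the following lemma, proved in Appendix B.

**Lemma 2.7.** *Let $M$ be a $C^1$ manifold without boundary of dimension $n\ge2$, and let $f\in C^1(M)$. Let $\Gamma\ne\emptyset$ be one of the following:*

*(a) the set of paths joining two distinct points $x',x''\in M$;*

*(b) the set of continuous maps $S^m\to M$ that are not homotopic to a constant, where $1\le m<n$.*

*Put $c(f):=\sup_{\gamma\in\Gamma}\min f\circ\gamma$. Assume that $\{f\ge t\}$ is compact for some $t<c(f)$. In case (a), assume also that $f(x'),f(x'')>c(f)$. Then $f$ has a saddle at level $c(f)$.*

**Example 2.8** (Craters). Let $L:=24n$ and $\omega(y):=-\frac18\big||y|-L\big|$. For $k\in\mathbb N$ put $\Lambda_k:=2n+k+2$ and

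$$\mathcal U_k:=\{u\in C^1(\mathbb D_{3L}):|u-\omega|\le n,\ |\nabla u|\le\Lambda_k\}.$$

This is a saddle trap with aperture $\delta_0:=n/(8L)$. Indeed, for $u\in\mathcal U_k$ and $|p|<\delta_0$, the function $u-p\cdot y$ exceeds $-5n/4$ on $\{|y|=L\}$. It is below $-7n/4$ at $0$ and on $\{|y|=2L\}$. So Lemma 2.7(b) applies on $M=\mathbb D_{2L}\setminus\{0\}$ with $m=n-1$.

## 3. Analysis of Regular Saddles

In this section we prove that an arbitrarily small change of the profile removes all regular functions from a given trap.

**Theorem 3.1.** *Let $\mathcal U\subseteq C^1(\Omega)$ be a saddle trap with aperture $\delta$, and let $r,\tau>0$. Let $\phi_0$ be an elliptic profile with domain $V$, and let $Z\Subset V$ be an open ball on which $|\nabla\phi_0|<\delta$.*

*Then there are $\psi\in C_c^\infty(Z)$ with $\sup|\psi|<\tau$, a compact set $V'\subseteq V$, and $\eta>0$ such that:*

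1. *$\phi_0+\psi$ is elliptic;*
2. *if a profile $\phi$ satisfies $|\phi-\phi_0-\psi|<\eta$ on $V'$, then $\mathcal U$ contains no $(\phi,r)$-regular function.*

A function is $(\phi,r)$-regular exactly when it is $(r\phi(\cdot/r),1)$-regular. We may therefore assume $r=1$ throughout this section.

### 3.1. Oscillating Profiles

Fix a nonzero $\beta\in C_c^\infty(\mathbb D_1)$ with $|D^2\beta|\le1/4$. Let $\pi$ be the law of $I+D^2\beta(Y)$, where $Y$ is uniform on $\mathbb D_1$. Then

$$\int N\,d\pi(N)=I,\qquad\int(Ne\cdot e')^2\,d\pi(N)>0\quad\text{for all orthonormal }e,e'.\tag{3.1}$$

The second property holds because a compactly supported function with $\partial_e\partial_{e'}\beta\equiv0$ must vanish.

**Lemma 3.2.** *Let $\phi$ be elliptic with domain $V$. There are $\psi_j\in C_c^\infty(Z)$, tending to $0$ in $C^1$, such that*

$$N_j:=(D^2\phi)^{-1/2}\,D^2(\phi+\psi_j)\,(D^2\phi)^{-1/2}$$

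*satisfies $\frac12I\le N_j\le2I$, and $F(N_j)\rightharpoonup^*\int F\,d\pi$ in $L^\infty(Z)$ for every polynomial $F$.*

*Proof.* By Vitali's covering theorem, we can cover all but measure $1/j$ of $Z$ by finitely many disjoint ellipsoids

$$\{b:|S_i^{1/2}(b-b_i)|\le s_i\}\subseteq Z,\qquad S_i:=D^2\phi(b_i),\quad s_i\le1/j .$$

Set $\psi_j(b):=\sum_is_i^2\,\beta\big(S_i^{1/2}(b-b_i)/s_i\big)$. By uniform continuity of $D^2\phi$, on the $i$-th ellipsoid we have

$$N_j(b)=I+D^2\beta\big(S_i^{1/2}(b-b_i)/s_i\big)+o(1),$$

uniformly in $i$. The claims follow after discarding finitely many $j$. ∎

A regular graph sees these oscillations through the map $a$ of Lemma 2.5. That map need not be injective, but weighting by its signed Jacobian recovers the correct averages.

**Lemma 3.3.** *Let $f_j\in C^\infty(Z)$ satisfy $f_j\rightharpoonup^*0$ in $L^\infty(Z)$. Let $a_j:\Omega\to\mathbb R^n$ be locally Lipschitz, with $Da_j$ bounded in $L^\infty$ and $a_j\to a$ locally uniformly. Then $f_j(a_j)\det Da_j\to0$ in the sense of distributions on $a^{-1}(Z)$.*

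*Proof.* Let $X_j$ be the gradient of the Newtonian potential of $f_j1_Z$. It is smooth in $Z$, where $\operatorname{div}X_j=f_j$. The kernel $b/|b|^n$ is locally integrable, so the $X_j$ tend to $0$ pointwise and are equicontinuous on $\overline Z$. Hence they tend to $0$ uniformly there.

For $\zeta\in C_c^\infty(a^{-1}(Z))$ and large $j$, Piola's identity (A1) gives

$$\int\zeta\,f_j(a_j)\det Da_j=-\int\nabla\zeta\cdot\operatorname{adj}(Da_j)\,X_j(a_j)\longrightarrow0.\qquad∎$$

For a matrix $S$, let $\sigma(S)=(\sigma_1(S),\dots,\sigma_n(S))$, where $\sigma_i(S)$ is the sum of the principal $i\times i$ minors. This vector determines the eigenvalues of $S$. Let $\mathcal M$ be the compact set of pairs $(N,Q)$ of symmetric matrices with $\frac12I\le N\le2I$ and $-N\le Q\le N$.

The next lemma says that the relative curvatures of a saddle must oscillate when the profile does.

**Lemma 3.4.** *For each $t>0$ there is $\lambda(t)>0$ with the following property. Let $Q_0$ be symmetric and indefinite, with $|Q_0|\le1$ and $|\det Q_0|\ge t$. Let $\nu$ be a probability measure on $\mathcal M$ such that, for every polynomial $F$,*

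$$\int Q\,d\nu=Q_0,\qquad\int F(N)\det(N^{-1}Q)\,d\nu=\det Q_0\int F\,d\pi.\tag{3.2}$$

*Then $\int|\sigma(N^{-1}Q)-\sigma(Q_0)|^2\,d\nu\ge\lambda(t)$.*

*Proof.* All eigenvalues of $Q_0$ have modulus in $[t,1]$, so the admissible pairs $(Q_0,\nu)$ form a compact set. The integral is continuous on this set. It therefore suffices to show that it never vanishes.

Suppose it does. Then $N^{-1}Q$ has the same eigenvalues as $Q_0$, $\nu$-almost everywhere. In particular $\det(N^{-1}Q)=\det Q_0\neq0$, and (3.2) shows that $N$ has law $\pi$ under $\nu$.

Let $\kappa_-<\kappa_+$ be the extreme eigenvalues of $Q_0$, with orthonormal eigenvectors $e_\pm$. Almost everywhere, $\kappa_-N\le Q\le\kappa_+N$. By (3.1) and (3.2),

$$\int(\kappa_+N-Q)e_+\cdot e_+\,d\nu=\kappa_+-Q_0e_+\cdot e_+=0 .$$

Since $\kappa_+N-Q$ is positive semidefinite, $Qe_+=\kappa_+Ne_+$ almost everywhere. Likewise $Qe_-=\kappa_-Ne_-$. Symmetry of $Q$ and $N$ now gives $(\kappa_+-\kappa_-)\,Ne_+\cdot e_-=0$ almost everywhere. This contradicts (3.1). ∎

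### 3.2. The Curvature Energy

Let $\mathcal P$ be the set of elliptic profiles $\phi_0+\psi$ with $\psi\in C_c^\infty(Z)$ and $\sup|\psi|<\tau$. For $\phi\in\mathcal P$, the bijections $\nabla\phi$ and $\nabla\phi_0$ agree outside $Z$. Hence

$$\nabla\phi(Z)=\nabla\phi_0(Z)\subseteq\mathbb D_\delta.\tag{3.3}$$

For a $(\phi,1)$-regular $u$, with $a=(\nabla\phi)^{-1}\circ\nabla u$, define

$$\mathcal E_\phi(u):=\int_\Omega|\sigma(Da)|^2\,dy,\qquad m(\phi):=\inf\{\mathcal E_\phi(u):u\in\mathcal U\text{ is }(\phi,1)\text{-regular}\}.$$

By Lemma 2.5, $|\sigma(Da)|^2\le\sum_i\binom ni^2\le4^n$. Thus either $m(\phi)\le4^n|\Omega|$, or there is no competitor and $m(\phi)=\infty$.

**Proposition 3.5** (Energy increment). *Let $t:=|Z|/(2|\Omega|)$. For every $\phi\in\mathcal P$ there are $\phi_j\in\mathcal P$ with*

$$\liminf_{j\to\infty}m(\phi_j)\ge m(\phi)+\tfrac12\lambda(t)|Z| .$$

**Remark 3.6.** The increment does not depend on $\phi$. In particular, it does not deteriorate as earlier wrinkles make $D^2\phi$ badly conditioned.

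*Proof.* Take $\phi_j:=\phi+\psi_j$ from Lemma 3.2. These profiles belong to $\mathcal P$ for large $j$. We may assume that the lower limit is finite. Along a subsequence, choose $(\phi_j,1)$-regular $u_j\in\mathcal U$ whose energies converge to it.

**Step 1: Passing to the limit.** By Lemma 2.4 we may assume that $u_j\to u$ in $C^1_{\rm loc}$, where $u\in\mathcal U$ is $(\phi,1)$-regular. Put $a_j:=(\nabla\phi_j)^{-1}\circ\nabla u_j$ and $a:=(\nabla\phi)^{-1}\circ\nabla u$.

The identity $\nabla\phi(a_j)=\nabla u_j-\nabla\psi_j(a_j)$ shows that the $a_j$ take values in a fixed compact subset of $V$, and that $a_j\to a$ locally uniformly. By Lemma 2.5, $D^2u_j$ and $Da_j$ are bounded in $L^\infty(\Omega)$. Hence $D^2u_j\rightharpoonup^*D^2u$. By (A1), also $\sigma(Da_j)\rightharpoonup^*\sigma(Da)$. Expanding the square,

$$\mathcal E_{\phi_j}(u_j)=\mathcal E_\phi(u)+\int_\Omega|\sigma(Da_j)-\sigma(Da)|^2\,dy+o(1).\tag{3.4}$$

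**Step 2: The limit has many nondegenerate saddles.** Let $\Omega'$ be the set of $y\in a^{-1}(Z)$ at which $D^2u$ exists and is indefinite, and let $\Omega_t:=\{y\in\Omega':|\det Da(y)|\ge t\}$.

By the area formula (A3), for almost every $b\in Z$ the map $a$ has an invertible derivative at every point of $a^{-1}(b)$. For such $b$, (3.3) and the trap property give a saddle $y$ of $u-\nabla\phi(b)\cdot y$. Then $a(y)=b$, so $D^2u(y)$ exists and is invertible. It cannot be definite, because $y$ is not a strict local extremum.

So $a(\Omega')$ covers almost all of $Z$. Since $|\det Da|\le1$,

$$|Z|\le\int_{\Omega'}|\det Da|\le t|\Omega|+|\Omega_t| .$$

Therefore $|\Omega_t|\ge|Z|/2$.

**Step 3: Oscillation at the saddles.** Define

$$Q_j:=D^2\phi(a_j)^{-1/2}\,D^2u_j\,D^2\phi(a_j)^{-1/2},\qquad Q_0:=D^2\phi(a)^{-1/2}\,D^2u\,D^2\phi(a)^{-1/2}.$$

By Lemma 2.5, $(N_j(a_j),Q_j)\in\mathcal M$ and $|Q_0|\le1$ almost everywhere. The matrices $N_j(a_j)^{-1}Q_j$ and $Q_0$ are conjugate to $Da_j$ and $Da$, respectively.

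By (A2), a subsequence of $(N_j(a_j),Q_j)$ generates a Young measure $(\nu_y)$. For almost every $y\in a^{-1}(Z)$, the pair $(Q_0(y),\nu_y)$ satisfies (3.2). The first identity follows from $Q_j\rightharpoonup^*Q_0$. For the second, apply Lemma 3.3 to $f_j=F(N_j)-\int F\,d\pi$ for each monomial $F$, and use $\det Da_j\rightharpoonup^*\det Da$.

Lemma 3.4 now applies almost everywhere on $\Omega_t$ and gives

$$\lim_{j\to\infty}\int_{\Omega_t}|\sigma(Da_j)-\sigma(Da)|^2\,dy=\int_{\Omega_t}\int|\sigma(N^{-1}Q)-\sigma(Q_0(y))|^2\,d\nu_y\,dy\ge\lambda(t)|\Omega_t| .$$

Together with (3.4), Step 2 and $\mathcal E_\phi(u)\ge m(\phi)$, this proves the claim. ∎

*Proof of Theorem 3.1.* If $m$ were finite on all of $\mathcal P$, it would be bounded by $4^n|\Omega|$. Proposition 3.5, applied to a profile that nearly maximizes $m$, would then give a contradiction. So $m(\phi_0+\psi)=\infty$ for some $\phi_0+\psi\in\mathcal P$.

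If no pair $(V',\eta)$ worked, there would be profiles converging to $\phi_0+\psi$ locally uniformly on $V$, each admitting a regular function in $\mathcal U$. Lemma 2.4 would then give $m(\phi_0+\psi)<\infty$, a contradiction. ∎

## 4. Consequences for Adversarial Training

### 4.1. Regular Sets for Generic Norms

**Theorem 4.1** (Convexity). *For a generic norm on $\mathbb R^d$, $d\ge3$, the following holds for every $r>0$. If $A$ is $r$-regular and $\Sigma$ is a compact connected component of $\partial A$, then $\Sigma=\partial(C_0+rK)$ for a compact convex set $C_0$.*

**Remark 4.2.** Conversely, $C_0+rK$ is $r$-regular for every norm, so the description is complete. The theorem fails in the plane. There, for any round norm, a polygon becomes regular when its corners are replaced by small arcs homothetic to arcs of $\partial K$.

*Proof.* **Step 1: The residual set.** Consider the sets $\{v\in C^1(\Omega):\|v-P\|_{C^1(\Omega)}\le s\}$, where $\Omega$ is a finite union of balls with rational centers and radii, $P$ is a rational polynomial, and $s>0$ is rational. Let $\mathfrak U$ be the countable family of those that are saddle traps. Fix also a countable dense set of directions $e$.

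Given such an $e$, a trap $\mathcal U\in\mathfrak U$ and $k\in\mathbb N$, consider the property

$$\mathcal U\text{ contains no }(\phi_{K,e},1/k)\text{-regular function}.\tag{4.1}$$

Apply Theorem 3.1 to the profile of any elliptic norm, with $Z$ a small ball about its minimum point and $\tau$ small. Through (2.2), the new profile defines a norm as close as we like to the original one. Property (4.1) holds on a neighborhood of this new norm. Hence it holds on an open dense set of norms.

From now on, let the norm be round and satisfy all of the countably many properties (4.1). By Lemma 2.3, $\Sigma$ is a closed connected $C^1$ hypersurface, so $C:=\operatorname{conv}\Sigma$ has nonempty interior. We claim that $\partial C\subseteq\Sigma$. Suppose not.

**Step 2: A min-max problem.** Choose a proper face $F$ of $C$ that is not contained in $\Sigma$ and has minimal dimension $j$. Extreme points of $C$ lie in $\Sigma$, so $1\le j\le n$. The relative boundary $\partial F$ is a union of faces of smaller dimension, so it lies in $\Sigma$.

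Pick $x_0\in F\setminus\Sigma$, and let $W$ be the affine subspace of dimension $d-j$ through $x_0$ orthogonal to $F$. Since $F$ is a face and $F\cap W=\{x_0\}$, the point $x_0$ does not belong to the compact set $\operatorname{conv}(\Sigma\cap W)$. Separating the two inside $W$, we find a direction $e$ for which $f(x)=e\cdot x$ satisfies

$$\min_{\partial F}f>\max_{\Sigma\cap W}f\qquad(\max\emptyset:=-\infty).\tag{4.2}$$

This condition is open, so we may take $e$ from our countable set.

Lemma 2.7 applies to every $f\in C^1(\Sigma)$ satisfying (4.2), with the following choices.

- If $j=1$, let $M=\Sigma$ and let $\Gamma$ consist of the paths joining the endpoints of $F$. Each such path crosses the hyperplane $W$, so $c(f)\le\max_{\Sigma\cap W}f<\min_{\partial F}f$.
- If $j\ge2$, use case (b) with $M=\Sigma\setminus W$ and $m=j-1$. The sphere $\partial F$ is not contractible in $\mathbb R^d\setminus W$, so $c(f)\ge\min_{\partial F}f>\max_{\Sigma\cap W}f$. This gives the required compactness.

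In both cases, $c(f)$ is continuous under uniform convergence of $f$.

**Step 3: Localization.** Let $f(x)=e\cdot x$, and let $\Xi\subseteq\Sigma$ be its set of critical points at level $c(f)$. This nonempty compact set lies in one horizontal hyperplane. The projection $(y,z)\mapsto y$ is injective on $\Xi$, and on $\Sigma$ it is a local diffeomorphism near $\Xi$. Hence a neighborhood of $\Xi$ in $\Sigma$ is the graph of a $C^1$ function $u$.

Choose a finite union $\Omega$ of rational balls that contains the projection of $\Xi$ and is compactly contained in the domain of $u$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near that projection.

For $v\in C^1(\Omega)$, define $f_v$ to be $u+\chi(v-u)$ on the graph over $\Omega$, and $f$ on the rest of $\Sigma$. If $v$ is close to $u$ in $C^1(\Omega)$, Step 2 gives a saddle of $f_v$ at level $c(f_v)$. As $v\to u$, these saddles can accumulate only on $\Xi$, near which $f_v$ coincides with $v$. So every $v$ sufficiently close to $u$ has a saddle in $\Omega$.

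Subtracting $p\cdot y$ with $p$ small is a small $C^1$ perturbation. By polynomial approximation, $u|_\Omega$ therefore belongs to some trap in $\mathfrak U$. But $u$ is $(\phi_{K,e},1/k)$-regular for $k\ge1/r$, by Lemma 2.3. This contradicts (4.1).

**Step 4: Conclusion.** We have shown that $\partial C\subseteq\Sigma$. Invariance of domain and connectedness give $\Sigma=\partial C$. At each point of $\Sigma$, one of the two touching balls lies in $C$. With $C_0:=\{x:x+rK\subseteq C\}$, the convex set $C_0+rK\subseteq C$ thus contains $\partial C$, and so equals $C$. ∎

**Corollary 4.3.** *Let the norm be as in Theorem 4.1, let $w_0,w_1>0$, and let $X_i$ be the open $\varepsilon$-neighborhood of $\operatorname{supp}\rho_i$. Assume that:*

- *$X_0$ and $X_1$ are disjoint and connected;*
- *$X_1$ lies in a bounded component of $\mathbb R^d\setminus X_0$;*
- *$\operatorname{conv}X_1$ meets $X_0$.*

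*Then the minimal adversarial risk is $0$, and no minimizer is regular.*

For example, class $1$ may occupy a ring, and class $0$ a large ball from which a thicker concentric ring has been removed. The margin between the classes can be arbitrarily large. Each class may have a smooth density or be replaced by a sufficiently fine finite net.

*Proof.* The classifier $X_1$ has risk $0$. Any minimizer $A$ therefore contains $X_1$ and misses $X_0$. Suppose $A$ is regular, and let $O$ be the component of $\operatorname{int}A$ containing $X_1$. It is bounded.

Let $x$ maximize the first coordinate on $\overline O$. By Lemma 2.3, the component of $\partial A$ through $x$ lies in $\partial O$. It is thus compact, and it bounds a convex body $C$. By the choice of $x$, the set $O$ lies on the inner side of $\partial C$ near $x$. Since $O$ is connected and misses $\partial C$, we get $O\subseteq C$.

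The connected set $X_0$ misses $\partial C$ and meets $\operatorname{conv}X_1\subseteq C$, so $X_0\subseteq\operatorname{int}C$. Then $\overline O\cup\overline{C^c}$ is an unbounded connected set that contains $X_1$ and misses $X_0$. This is a contradiction. ∎

### 4.2. Wrinkled Norms

To obtain the full gap in risk, we only need wrinkles accumulating at one pair of antipodal points.

Let $q(a):=|a|^2/2$, and fix an open ball $Z$ with $\overline Z\subseteq\mathbb D_{\delta_0}\setminus\{0\}$. For each $k$, apply Theorem 3.1 to $\phi_0=q$, the trap $\mathcal U_k$ of Example 2.8, $r=1/k$ and $\tau=0.01$. We obtain $\psi_k\in C_c^\infty(Z)$, with $q+\psi_k$ elliptic, and a number $R_k\ge\Lambda_k+k+6L$ with the following property. If a profile $\hat\phi$ satisfies

$$|\hat\phi-q-\psi_k|<1/R_k\quad\text{on }\overline{\mathbb D}_{R_k},\tag{4.3}$$

then $\mathcal U_k$ contains no $(\hat\phi,1/k)$-regular function. Note that (4.3) implies

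$$|\hat\phi-q|\le0.02\quad\text{on }\overline{\mathbb D}_{R_k}.\tag{4.4}$$

We now use the standard coordinates $(y,z)$. For a round norm, let $\xi$ be the highest point of $K$ and set

$$\phi(a):=\inf\{z:(a,z)\in B_1(\xi)\}.$$

This is a translate of the profile of the norm, with minimum $\phi(0)=0$.

**Definition 4.4.** A round norm is *wrinkled* if for every $k$ there are an invertible matrix $T_k$ and a number $c_k>0$, with $|T_k|\le1/k$ and $c_k\le1/k$, such that $\hat\phi_k:=c_k^{-1}\phi\circ T_k$ satisfies (4.3).

**Proposition 4.5.** *A generic norm is wrinkled. There is also a wrinkled norm whose unit sphere is $C^\infty$ and has positive Gauss curvature except at $\pm\xi$.*

*Proof.* **Step 1: Generic norms.** For fixed $k$, the condition in Definition 4.4 is open among round norms, because $\xi$ and the profile depend continuously on the norm.

To see that it is dense, start from an elliptic norm. Put $T:=\theta D^2\phi(0)^{-1/2}$ and $c:=\theta^2$. As $\theta\to0$, we have $c^{-1}\phi\circ T\to q$ in $C^2(\overline{\mathbb D}_{R_k})$. For small $\theta$, the profile $\phi+c\,\psi_k\circ T^{-1}$ is therefore elliptic, and its rescaling satisfies (4.3). It agrees with $\phi$ near $0$, so it defines a nearby elliptic norm with the same $\xi$. Intersecting over $k$ proves the first claim.

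**Step 2: A smooth profile.** Choose $0<s_k<\operatorname{dist}(0,Z)$ with $s_k^2<1/R_k$. Choose $0<\theta_k\le1/R_k$ with $R_{k+1}\theta_{k+1}<s_k\theta_k$. Let $\chi_k$ be smooth and nondecreasing, equal to $0$ on $[0,R_{k+1}\theta_{k+1}]$ and to $1$ on $[s_k\theta_k,\infty)$. For numbers $1\ge b_1>b_2>\dots\to0$, define

$$b(t):=\sum_k(b_k-b_{k+1})\chi_k(t),\qquad\phi(a):=\int_0^{|a|}b(t)\,t\,dt+\sum_kb_k\theta_k^2\,\psi_k(a/\theta_k).$$

This expresses $\phi$ as a series of fixed smooth functions, whose $k$-th coefficients are at most $b_k$. Hence $\phi\in C^\infty(\mathbb R^n)$ if the $b_k$ decrease fast enough.

The Hessian of the radial term has eigenvalues $b(|a|)$ and $b(|a|)+|a|b'(|a|)$, which are positive for $a\neq0$. We have $b=b_k$ on $[s_k\theta_k,R_k\theta_k]$. The $k$-th perturbation is supported in the corresponding annulus, where $\phi$ equals $b_k\theta_k^2(q+\psi_k)(\cdot/\theta_k)$ plus a constant. Thus $D^2\phi>0$ away from $0$.

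Take $T_k:=\theta_kI$ and $c_k:=b_k\theta_k^2$. On $\overline{\mathbb D}_{R_k}$, the rescaled radial term differs from $q$ by at most $s_k^2/2$. The earlier perturbations vanish there. The later ones have disjoint supports and rescaled size at most $0.01s_k^2$. This gives (4.3).

**Step 3: Closing up the body.** For $|a|\ge1$, $\phi$ equals $b_1q$ plus a constant. Let $z_0$ be its value on $\{|a|=3\}$. The lens

$$\{(y,z):\phi(y)-z_0\le z\le z_0-\phi(-y)\}$$

is a centrally symmetric convex body. Over $\{|y|\ge1\}$ it is a body of revolution, with an edge at $|y|=3$. Round off the corner of its generating curve within $\{|y|\ge2\}$, smoothly, symmetrically in $z$, and with positive curvature. The result is the required unit ball. ∎

### 4.3. The Risk of Regular Classifiers

**Theorem 4.6.** *For every wrinkled norm and every $\varepsilon>0$ there is a compactly supported distribution with $w_0=w_1=1/2$ such that $\min_A\mathcal R_\varepsilon(A)=0$, while $\mathcal R_\varepsilon(A)\ge1/2$ for every regular set $A$.*

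**Remark 4.7** (Positive curvature). If $\partial K$ is $C^2$ with positive curvature and $\mu$ has compact support, any minimizer $A$ can be replaced by a regular one. This follows directly from the known results (A4) and (A5).

Let $P_1$ and $P_0$ be the compact sets of points in $\operatorname{supp}\rho_1$ and $\operatorname{supp}\rho_0$ whose $\varepsilon$-balls lie in $A$ and $A^c$, respectively. If one of them is empty, a constant classifier is optimal. Otherwise, write $\varepsilon K$ as the sum of a compact convex set $C_0$ and a Euclidean ball of radius $s>0$. The sets $P_1+C_0$ and $P_0+C_0$ are at Euclidean distance at least $2s$.

Ilmanen's lemma separates them by a compact $C^{1,1}$ domain whose boundary has distance at least $s$ from both. This domain is a minimizer. It has a uniform two-sided Euclidean ball condition [13], so it is regular by Blaschke's theorem.

*Proof of Theorem 4.6.* By scaling we may assume $\varepsilon=1$. The distribution will consist of pairs of oppositely labeled points, arranged along a Cantor set that looks like a crater at infinitely many scales.

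**Step 1: The distribution.** Let $G:=\mathbb Z^n\cap\mathbb D_{5L}$, and let $v(g):=(g,\omega(g))$ for $g\in G$. The maps $(y,z)\mapsto(T_ky,c_kz)$ tend to $0$. We can therefore choose a subsequence $\Theta_i$, with indices $k_1<k_2<\dots$, such that

$$|\Theta_i^{-1}\Theta_l|\,\max_G|v|\le0.01\cdot2^{-l}\qquad\text{for }i<l.$$

For $\mathbf g=(g_1,g_2,\dots)\in G^{\mathbb N}$, put $x(\mathbf g):=\sum_l\Theta_lv(g_l)$. Then, for every $i$,

$$\Big|\Theta_i^{-1}\Big(x(\mathbf g)-\sum_{l<i}\Theta_lv(g_l)\Big)-v(g_i)\Big|\le0.01.\tag{4.5}$$

Let $\mathbb P$ be the uniform product measure on $G^{\mathbb N}$. Let $\rho_1$ be the law of $x(\mathbf g)-\xi$, and let $\rho_0$ be the law of $x(\mathbf g)+\xi$.

**Step 2: The minimal risk is zero.** We show that $B_1(x(\mathbf g)+\xi)$ and $B_1(x(\mathbf g')-\xi)$ are always disjoint. If they met, then $\frac12(x(\mathbf g')-x(\mathbf g))$ would lie in $B_1(\xi)$. This is impossible for $\mathbf g=\mathbf g'$.

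Otherwise, let $i$ be the first index with $g_i\neq g_i'$. Put $\Delta:=|g_i-g'_i|\ge1$ and $(h,s):=\Theta_i^{-1}(x(\mathbf g')-x(\mathbf g))$. An intersection would give $s>2\hat\phi_{k_i}(h/2)$. But $\omega$ is $\frac18$-Lipschitz, so (4.4) and (4.5) give

$$s\le\frac\Delta8+0.02<\frac{(\Delta-0.02)^2}4-0.04\le2\hat\phi_{k_i}(h/2).$$

Hence the open set $\bigcup_{\mathbf g}B_1(x(\mathbf g)-\xi)$ has risk $0$.

**Step 3: Zooming in on a regular classifier.** Suppose that $A$ is $r$-regular and $\mathcal R_1(A)<1/2$. Consider the closed set

$$E:=\{\mathbf g:B_1(x(\mathbf g)-\xi)\subseteq A,\ \ B_1(x(\mathbf g)+\xi)\subseteq A^c\}.$$

It has probability $\mathbb P(E)\ge1-2\mathcal R_1(A)>0$. For $\mathbf g\in E$, the point $x(\mathbf g)$ lies on the $C^1$ hypersurface $\partial A$, whose tangent plane there is horizontal.

By martingale convergence, there is $\mathbf g^*\in E$ with $\mathbb P(E\mid g_1^*,\dots,g^*_{i-1})\to1$. For large $i$ this probability exceeds $1-1/\#G$. Then, for every $g\in G$, some sequence in $E$ begins with $(g_1^*,\dots,g_{i-1}^*,g)$.

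By Lemma 2.3, near $x(\mathbf g^*)$ the set $\partial A$ is the graph of a $(\phi,r)$-regular function. Fix a large $i$ with $k:=k_i\ge1/r$, write $\hat\phi:=\hat\phi_k$, and apply the map

$$x\mapsto\Theta_i^{-1}\Big(x-\sum_{l<i}\Theta_lv(g^*_l)\Big).$$

Since $\Theta_i\to0$, Remark 2.2 yields a $(\hat\phi,1/k)$-regular function $u$ on $\mathbb D_{6L}$. By (4.5), for each $g\in G$ its graph contains a point $(y_g,z_g)$ within $0.01$ of $v(g)$ that comes from an element of $E$.

We have $\nabla u(y_g)=0$. The graph also avoids the images of the two unit balls at this point. As in Lemma 2.3, this gives

$$-\hat\phi(y_g-y)\le u(y)-z_g\le\hat\phi(y-y_g)\qquad\text{for }y\in\mathbb D_{6L}.\tag{4.6}$$

**Step 4: The graph is a crater.** For $y\in\mathbb D_{4L}$, choose $g\in G$ with $|y-g|\le\sqrt n/2$. By (4.4) and (4.6),

$$|u(y)-\omega(y)|\le\tfrac12\big(\tfrac{\sqrt n}2+0.01\big)^2+0.03+\tfrac{\sqrt n}{16}\le n.\tag{4.7}$$

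It remains to bound the slope. The gradient $\nabla u$ is continuous and vanishes at the point $y_g$ with $g=0$. If $|\nabla u|$ exceeded $\Lambda_k$ somewhere in $\mathbb D_{3L}$, there would thus be $y\in\mathbb D_{3L}$ at which $p:=\nabla u(y)$ has length exactly $\Lambda_k$.

Let $a$ be the corresponding point in (2.1). It minimizes the convex function $b\mapsto\hat\phi(b)-p\cdot b$. By (4.4), this function is larger on the sphere $\{|b-p|=1\}$ than at $p$. Hence $|a-p|\le1$.

Take $h:=-p/\Lambda_k$. Then (4.7), (2.1) and (4.4) give

$$-2n-\tfrac18\le u(y+h)-u(y)\le\tfrac1k\big[\hat\phi(a+kh)-\hat\phi(a)\big]\le a\cdot h+\tfrac k2+0.04\le-\Lambda_k+\tfrac k2+1.04 .$$

This is false, since $\Lambda_k=2n+k+2$.

Consequently $u|_{\mathbb D_{3L}}$ is a $(\hat\phi,1/k)$-regular member of $\mathcal U_k$. This contradicts the choice of $\psi_k$ and $R_k$, because $\hat\phi$ satisfies (4.3). ∎

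## 5. Conclusions

Inner regularity and outer regularity can each be imposed on adversarial training at no cost. We have shown that in dimension three and higher, imposing both can erase all advantage over a constant classifier. This is typical among norms, and it already occurs for a smooth norm whose curvature vanishes at a single pair of points. A regularity theory for arbitrary attack norms must therefore use a weaker notion than the two-sided ball condition.

Our norms need wrinkles at infinitely many scales, and the results say nothing about $\ell^p$ norms or real-analytic norms. It would be interesting to characterize the norms for which regular minimizers always exist. Our proof is also not quantitative. For elliptic norms, it leaves open how fast the best regularity radius can decay as the ratio between the largest and smallest curvature of $\partial K$ grows.

## Appendix A. Technical Facts

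**(A1) Minors** [17]. Let $a_j:\Omega\to\mathbb R^n$ be locally Lipschitz, with $a_j\to a$ locally uniformly and $Da_j$ bounded in $L^\infty(\Omega)$. Then every minor of $Da_j$ converges weak-* to the corresponding minor of $Da$. For a locally Lipschitz map $a$ and a $C^1$ vector field $X$, Piola's identity holds in the sense of distributions:

$$\operatorname{div}\big(\operatorname{adj}(Da)\,X(a)\big)=(\operatorname{div}X)(a)\det Da .$$

**(A2) Young measures** [17]. Let $U_j$ be measurable maps from $\Omega$ into a compact set $\mathcal M$ of a Euclidean space. Along a subsequence, there is a measurable family of probability measures $\nu_y$ on $\mathcal M$ such that $\Phi(U_j)\rightharpoonup^*\int\Phi\,d\nu_y$ in $L^\infty(\Omega)$ for every continuous $\Phi$.

**(A3) Area formula** [7]. If $a:\Omega\to\mathbb R^n$ is locally Lipschitz and $S\subseteq\Omega$ is measurable, then $|a(S)|\le\int_S|\det Da|$.

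**(A4) Ilmanen's lemma** [8, Theorem 4.4]. Given two nonempty compact sets in $\mathbb R^d$ at Euclidean distance $2s>0$, there is a compact domain with $C^{1,1}$ boundary that contains the first, misses the second, and whose boundary has distance $s$ from both.

**(A5) Blaschke's rolling theorem** [19, Section 3.2]. If two convex bodies have $C^2$ boundaries of positive curvature, then every sufficiently small multiple of either one is a Minkowski summand of the other.

## Appendix B. Additional Proofs

*Proof of Lemma 2.7.* Write $c=c(f)$ and give $M$ a compatible smooth structure. Suppose that every critical point at level $c$ is a strict local extremum. Each is then isolated in the compact set $f^{-1}(c)$. So they form a finite, possibly empty, set $\Xi$, and $f^{-1}(c)\setminus\Xi$ is compact.

Choose disjoint closed coordinate balls $U_x$ about the points $x\in\Xi$, such that $f-c$ vanishes in $U_x$ only at $x$. In case (a), choose them to avoid $x'$ and $x''$.

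A partition of unity gives a smooth, compactly supported vector field $X$ with $df(X)\ge0$ everywhere and $df(X)>0$ on $f^{-1}(c)\setminus\Xi$. We may take it to vanish on the balls, and at $x',x''$ in case (a). Let $\Psi$ be its time-one map.

The open set $\{f\circ\Psi>c\}\cup\bigcup_x\operatorname{int}U_x$ contains $\{f\ge c\}$. By compactness, it contains $\{f\ge c-\eta\}$ for some $\eta>0$. Decrease $\eta$ so that $f<c-\eta$ on $\partial U_x$ whenever $x$ is a local maximum.

Take $\gamma\in\Gamma$ with $f\circ\gamma>c-\eta$, and put $\gamma':=\Psi\circ\gamma\in\Gamma$. Then $f\circ\gamma'>c-\eta$ everywhere, and $f\circ\gamma'>c$ wherever $\gamma'$ lies outside the balls. The image of $\gamma'$ is connected and is not contained in a single ball. It therefore avoids the balls around the local maxima.

The domain of $\gamma'$ has dimension less than $n$. By general position, a homotopy inside the remaining balls moves $\gamma'$ off the local minima. The resulting element of $\Gamma$ has $f>c$ on its compact image, contrary to the definition of $c$. ∎
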